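# On the Optimal ADMM Step-size for Consensus on Regular Graphs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** The speed of the alternating direction method of multipliers depends on its step-size. Ghadimi et al. (2012) found the best step-size for average consensus on a $k$-regular graph to be $1/\sqrt{k^2-l^2}$, where $l$ is the second largest adjacency eigenvalue. We give a short proof that uses neither derivatives nor the quadratic formula. It rests on the fact that the ratio of the values of each characteristic quadratic at $0$ and $1$ is independent of the step-size. The proof covers every connected regular graph of degree $k\ge2$, including complete graphs, where the original statement needs a correction. We also give a short proof of the step-size rule for $\ell_2$-regularized quadratic minimization.

## 1. INTRODUCTION

The *alternating direction method of multipliers* (ADMM) splits a convex problem into subproblems that can be solved separately, which makes it well suited to computation over networks (Boyd et al. 2011). Its best step-size is known exactly only in special cases. Ghadimi et al. (2012) treated two of them. Their Theorem 1 concerns $\ell_2$-regularized quadratic minimization, and their main result, Theorem 5, concerns average consensus on regular graphs.

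The original proof of the consensus theorem writes the eigenvalues of the iteration in radicals and studies their real and complex branches by differentiation. It uses six lemmas and a corollary. Teixeira et al. (2013) extended the result to weighted and relaxed iterations by minimizing the maximum of four explicit functions, three of which contain radicals. Their Corollary 1 also gives the correct step-size when the second eigenvalue is negative. For rings, Iutzeler et al. (2016) obtained the optimum from a formula with three branches. Related consensus schemes were tuned by Erseghe et al. (2011) and França & Bento (2017).

The aim of this paper is to prove the theorem without following the eigenvalues as the step-size varies. We write the characteristic quadratic so that the step-size multiplies only a term vanishing at $0$ and $1$. The triangle inequality then gives a sharp lower bound for all step-sizes at once, together with uniqueness of the optimum. A sign check shows that the bound is attained. The step-size formulas are due to the authors cited above; our contribution is the proof.

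The underlying ideas have classical precedents. Kahan (1958) bounded the spectral radius of successive over-relaxation through a product of eigenvalues, and a double root marks the optimal relaxation parameter of Young (1954). Lemma 3 below is a degree-two case of root optimization under one affine constraint, a problem solved in general by Blondel et al. (2012). Lemma 4 is a rescaled form of the usual stability test for quadratics, which Teixeira et al. (2013) use for the unit disc. Our proofs invoke none of these results.

Section 2 fixes notation. Section 3 treats $\ell_2$-regularized minimization, and Section 4, which is independent of it, proves the main theorem. Section 5 concludes.

## 2. THE ADMM METHOD

To minimize $f(x)+g(z)$ subject to $Fx+Gz=0$, ADMM uses the augmented Lagrangian

$$L_\rho(x,z,\mu)=f(x)+g(z)+\mu^\top(Fx+Gz)+\frac{\rho}{2}\|Fx+Gz\|_2^2$$

with step-size $\rho>0$, and iterates

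$$\begin{aligned}x^{t+1}&=\operatorname*{argmin}_x L_\rho(x,z^t,\mu^t),\\ z^{t+1}&=\operatorname*{argmin}_z L_\rho(x^{t+1},z,\mu^t),\\ \mu^{t+1}&=\mu^t+\rho(Fx^{t+1}+Gz^{t+1}).\end{aligned}$$

For both problems below, these updates reduce to a linear recursion. As in Ghadimi et al. (2012), we minimize the *convergence factor* $\zeta(\rho)$. This is the largest eigenvalue modulus of the recursion, after removing the eigenvalue $1$ that corresponds to the limit in the consensus problem.

## 3. OPTIMAL STEP-SIZE FOR $\ell_2$-REGULARIZED QUADRATIC MINIMIZATION

Let $\delta>0$, and let $Q$ be positive definite with eigenvalues $\lambda_1\le\dots\le\lambda_n$. For the problem

$$\text{minimize } \tfrac12x^\top Qx+q^\top x+\tfrac\delta2\|z\|_2^2\quad\text{subject to } x-z=0,$$

the primal updates are

$$(Q+\rho I)x^{t+1}=\rho z^t-\mu^t-q,\qquad(\rho+\delta)z^{t+1}=\mu^t+\rho x^{t+1}.$$

The second equation and the dual update give $\mu^t=\delta z^t$ for $t\ge1$. From then on, $z^{t+1}=Ez^t+\text{const}$, where $E$ has eigenvalues $\phi(\rho,\lambda_i)$ with

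$$\phi(\rho,\lambda)=\frac1{\rho+\delta}\left(\delta+\frac{\rho(\rho-\delta)}{\rho+\lambda}\right)=\left(1+\frac{\lambda+\delta}{\rho+\lambda\delta/\rho}\right)^{-1}.\tag{1}$$

**Theorem 1.** *The iteration converges for every $\rho>0$. Let $m$ be the point of $[\lambda_1,\lambda_n]$ nearest to $\delta$. Then $\rho^\star=\sqrt{\delta m}$ is the unique minimizer of $\zeta(\rho)=\max_i\phi(\rho,\lambda_i)$.*

**Proof.** The second form in (1) gives $0<\phi<1$, and hence convergence. We claim that

$$\zeta(\rho)\ \ge\ \phi(\rho,m)\ \ge\ \phi(\rho^\star,m)\ \ge\ \zeta(\rho^\star).$$

The first inequality holds because the first form in (1) is monotone in $\lambda$. The second follows from $\rho+m\delta/\rho\ge2\sqrt{m\delta}$ and is strict unless $\rho=\rho^\star$. For the third, $\phi(\rho^\star,m)-\phi(\rho^\star,\lambda_i)$ has the sign of $(\rho^\star-\delta)(\lambda_i-m)$. This is the sign of $(m-\delta)(\lambda_i-m)$, which is nonnegative by the choice of $m$. ■

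## 4. OPTIMAL STEP-SIZE FOR CONSENSUS ON $k$-REGULAR GRAPHS

Let $\mathcal G$ be a connected simple $k$-regular graph on $n$ vertices, with $k\ge2$. Its adjacency matrix $A$ has eigenvalues

$$-k\le a_1\le\dots\le a_{n-1}=l<a_n=k.$$

If $\mathcal G$ is complete, then $a_1=\dots=a_{n-1}=-1$. Otherwise $l\ge0$, because for distinct nonadjacent vertices $i,j$ the vector $w=e_i-e_j$ satisfies $w\perp\mathbf 1$ and $w^\top Aw=0$. In both cases $|l|<k$.

The vertices compute the average of their data $y_i$ by solving

$$\text{minimize }\tfrac12\sum_i(x_i-y_i)^2\quad\text{subject to } x_i=z_{ij}\ \text{ for all } i \text{ and all } j\sim i,$$

with one variable $z_{ij}=z_{ji}$ per edge. The ADMM updates are

$$\begin{aligned}(1+\rho k)x_i^{t+1}&=y_i+\sum_{j\sim i}(\rho z_{ij}^t-\mu_{ij}^t),\\ z_{ij}^{t+1}&=\frac{x_i^{t+1}+x_j^{t+1}}2+\frac{\mu_{ij}^t+\mu_{ji}^t}{2\rho},\\ \mu_{ij}^{t+1}&=\mu_{ij}^t+\rho(x_i^{t+1}-z_{ij}^{t+1}).\end{aligned}$$

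Start from any $x^0$, with $z^0_{ij}=(x_i^0+x_j^0)/2$ and $\mu^0=0$. Then $\mu_{ij}^t+\mu_{ji}^t=0$ for all $t$, and eliminating $z$ and $\mu$ gives

$$(1+\rho k)x^{t+1}=y+\frac\rho2\Big[(kI+A)x^t-(kI-A)\sum_{\tau=1}^tx^\tau\Big].\tag{2}$$

This is iteration (14) of Ghadimi et al. (2012). Subtracting consecutive instances of (2) and multiplying by $2/\rho$, we obtain

$$(kI-A)x^{t+1}+\frac2\rho(x^{t+1}-x^t)+(kI+A)(x^{t+1}-2x^t+x^{t-1})=0.\tag{3}$$

Let $M$ be the matrix that maps $(x^t,x^{t-1})$ to $(x^{t+1},x^t)$. In an eigenbasis of $A$, the recursion (3) splits into scalar recursions. The $2n$ eigenvalues of $M$ are therefore the roots of

$$p_a(s)=(k-a)s^2-\frac2\rho\,s(1-s)+(k+a)(1-s)^2,\qquad a=a_1,\dots,a_n.\tag{4}$$

Each $p_a$ has leading coefficient $c=2k+2/\rho$. Let $R_a(\rho)$ be the largest modulus of its roots.

The roots of $p_k$ are $1$ and $\beta=2k/c=\rho k/(1+\rho k)$. If $-k\le a<k$ and $s$ is real and outside $[0,1)$, the three summands in (4) are nonnegative and not all zero. Hence, for these $a$,

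$$\text{real roots lie in }[0,1),\quad\text{and nonreal roots satisfy }|s|^2=\frac{k+a}{c}<1.\tag{5}$$

The second largest eigenvalue modulus of $M$ is thus

$$\zeta(\rho)=\max\{\beta,\ \zeta_\perp(\rho)\}<1,\qquad\text{where}\quad\zeta_\perp(\rho)=\max_{i<n}R_{a_i}(\rho).$$

The two entries of this maximum have a direct meaning. Write a bar for the average of the components of a vector. Averaging (2) gives $\bar x^{t+1}-\bar y=\beta(\bar x^t-\bar y)$, so $\beta$ governs the error in the mean. The factor $\zeta_\perp$ governs the disagreement $x^t-\bar x^t\mathbf 1$. In particular, $x^t\to\bar y\mathbf 1$ for every $\rho>0$.

We now state the main result, and then prove it with the help of two lemmas. Put

$$u=\sqrt{k+l},\qquad v=\sqrt{k-l},\qquad\rho^\star=\frac1{uv}=\frac1{\sqrt{k^2-l^2}},\qquad r=\frac u{u+v}.$$

**Theorem 2.** *Let $\mathcal G$ be connected and $k$-regular, with $k\ge2$.*

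*(a) If $\mathcal G$ is not complete, then $\rho^\star$ is the unique minimizer of both $\zeta$ and $\zeta_\perp$, and both minima equal $r$.*

*(b) If $\mathcal G$ is complete, then $\rho^\star$ is the unique minimizer of $\zeta_\perp$, with minimum $r$. The unique minimizer of $\zeta$ is $1/k$, with minimum $1/2$.*

The first lemma performs the optimization over $\rho$.

**Lemma 3.** *$R_l(\rho^\star)=r$, and $R_l(\rho)>r$ for every $\rho\ne\rho^\star$.*

**Proof.** By (4),

$$p_l(s)=\big(vs-u(1-s)\big)^2+2\Big(\frac1{\rho^\star}-\frac1\rho\Big)s(1-s).$$

The square vanishes at $s=r$. So $r$ is a double root when $\rho=\rho^\star$, and is not a root for any other $\rho$.

Now suppose that, for some $\rho$, both roots $s_1,s_2$ have modulus at most $r$. Then $|1-s_i|\ge1-r$, with equality only if $s_i=r$. Therefore

$$\frac{u^2}{v^2}=\frac{p_l(0)}{p_l(1)}=\frac{|s_1|\,|s_2|}{|1-s_1|\,|1-s_2|}\le\frac{r^2}{(1-r)^2}=\frac{u^2}{v^2}.$$

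Equality forces $s_1=s_2=r$, and so $\rho=\rho^\star$. ■

The second lemma disposes of the smaller eigenvalues of $A$.

**Lemma 4.** *If $-k\le a\le l$, then $R_a(\rho)\le\max\{R_l(\rho),1/2\}$.*

**Proof.** By (5), a nonreal root of $p_a$ has squared modulus $(k+a)/c\le(k+l)/c$. The latter is the product of the roots of $p_l$, so it is at most $R_l(\rho)^2$. Real roots are nonnegative by (5), and for $s>\max\{R_l(\rho),1/2\}$ we have

$$p_a(s)=p_l(s)+(l-a)(2s-1)>0.\qquad■$$

**Proof of Theorem 2.** (a) For $\rho\ne\rho^\star$, Lemma 3 gives $\zeta(\rho)\ge\zeta_\perp(\rho)>r$. Now let $\rho=\rho^\star$. Since $l\ge0$, we have $v\le u$ and $r\ge1/2$, so Lemmas 3 and 4 give $\zeta_\perp(\rho^\star)=r$. Finally,

$$\beta=\frac{2k}{2k+2uv}=\frac{u^2+v^2}{(u+v)^2}\le\frac{u^2+uv}{(u+v)^2}=r,$$

and hence $\zeta(\rho^\star)=r$.

(b) Here $\zeta_\perp=R_l$, so the first assertion is Lemma 3. At $\rho=1/k$ we have $\beta=1/2$ and $p_l(s)=(2s-1)(2ks-k+1)$, so $\zeta=1/2$. If $\rho>1/k$, then $\beta>1/2$. If $\rho<1/k$, then $p_l(1/2)=(k-1/\rho)/2<0$, so $p_l$ has a real root larger than $1/2$. ■

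**Remark 5.** Theorem 5 of Ghadimi et al. (2012) asserts that $\rho^\star$ minimizes $\zeta$ for complete graphs too. This is false. The last step of its proof requires $l(l-k)\le0$, which fails for $l=-1$. On the triangle, for example,

$$\zeta(\rho^\star)=\beta=4-2\sqrt3\approx0.536>\tfrac12=\zeta(1/k).$$

The slower factor does occur, since $x^0=0$ and $y=\mathbf 1$ give $x^t=(1-\beta^t)\mathbf 1$. Part (a) therefore proves the original assertion for every graph for which it is true. Part (b) settles the remaining graphs, in agreement with Corollary 1 of Teixeira et al. (2013), and shows that the original formula is still optimal there for the disagreement.

As an example of part (a), a ring on $n\ge4$ vertices has $u=2\cos(\pi/n)$ and $v=2\sin(\pi/n)$. Thus

$$\rho^\star=\frac1{2\sin(2\pi/n)},\qquad\zeta(\rho^\star)=\frac1{1+\tan(\pi/n)},$$

which agrees with Corollary 2 of Iutzeler et al. (2016).

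## 5. CONCLUSIONS AND FUTURE WORK

We have given self-contained proofs of both step-size rules of Ghadimi et al. (2012), including uniqueness and the necessary correction for complete graphs. For consensus, optimality follows from the triangle inequality and the fact that $p_l(0)/p_l(1)$ does not depend on $\rho$. On an irregular graph, (3) remains valid with the degree matrix in place of $kI$, but it need not split into scalar recursions. Whether a similar invariant determines the optimal step-size in that setting is left for future work.
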